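# Hardness of Independent Learning at Constant Accuracy in Two-Player Markov Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Foster, Golowich and Kakade showed that, unless PPAD = P, two learners who play Markov policies cannot efficiently bring their average regret down to an inverse polynomial. At constant accuracy, their hard instances can be solved in quasi-polynomial time. We ask how far their lower bound can be improved. For two-player Markov games with horizon $H$ and total rewards in $[0,1]$, we prove the following.

1. It is PPAD-hard to compute a sequence of product Markov policies with average regret at most $2^{-12}$ for both players. In particular, constant-accuracy nonstationary Markov Nash equilibrium is PPAD-hard. Under randomized reductions, hardness persists for succinctly described sequences of length $\exp(H^{1-\gamma})$, for every fixed $\gamma>0$.
2. The accuracy cannot be raised above $1/3$, and the exponent $1-\gamma$ cannot be raised above $1$.

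The main step is a gap amplification theorem, which turns a bimatrix game at accuracy $\delta$ into a two-player Markov game at constant accuracy with $\mathrm{poly}(1/\delta)$ overhead. It uses neither a third player nor a PCP theorem.

## 1 Introduction

A standard approach to multi-agent reinforcement learning is to let every agent run its own learning algorithm. In a normal-form game, independent no-regret learners approach a coarse correlated equilibrium (CCE) in polynomial time. In a Markov game, actions also move a shared state, and a deviating agent can use the early steps of an episode to predict its opponent's later behavior.

Foster, Golowich and Kakade [FGK23] showed that this makes no-regret learning intractable. Their two-player result concerns *Markovian* algorithms, which play a product of Markov policies in each episode. The learning phase of V-learning [JLWY21] is one example.

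### 1.1 Independent learning at constant accuracy

Write $|\mathcal G|$ for the size of a Markov game $\mathcal G$. The PPAD-hardness result of [FGK23, Corollary 3.3] is for average regret $|\mathcal G|^{-\Omega(1)}$. For constant average regret, [FGK23, Corollary 3.4] excludes only running time $|\mathcal G|^{o(\log|\mathcal G|)}$, and it assumes the Exponential Time Hypothesis for PPAD.

Their construction cannot give more. It repeats one bimatrix game, and Lipton, Markakis and Mehta [LMM03] find an $\epsilon$-Nash equilibrium of an $n\times n$ game in time $n^{O(\log n/\epsilon^2)}$. This leaves room for a strong positive result.

**Problem 1.1.** *Can two players who use Markov policies reach every fixed average regret $\epsilon>0$ in quasi-polynomial time, or at least in time $\exp(|\mathcal G|^{o(1)})$?*

**Prior work related to Problem 1.1.** Constant-accuracy lower bounds are known for sparse CCE in three-player extensive-form games [AKSZ24, PR24]. They use the kibitzer of [BCI+08], a third player who is paid to point out a profitable deviation. Peng and Rubinstein [PR24] get past the quasi-polynomial barrier of bimatrix games by letting the kibitzer select a type in a Bayesian game. The lower bound of [YAB26] for discounted Markov games is at inverse-polynomial accuracy.

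With two players, recent work points toward tractability. Chen et al. [CDF+26] compute an $\epsilon$-CCE that mixes only $O(1/\epsilon)$ product strategies in polynomial time, for two-player normal-form, Bayesian and extensive-form games.

### 1.2 Our contributions

We answer Problem 1.1 negatively, unless all of PPAD can be solved equally fast. Throughout, $\epsilon_0:=2^{-12}$.

**Computational hardness.** Our lower bound applies even to centralized algorithms that know the game.

**Theorem 1.2** (Informal version of Corollary 4.2). *In two-player Markov games, it is PPAD-hard to find a sequence of product Markov policies under which both players have average regret at most $\epsilon_0$. Under randomized reductions, this remains true if the sequence is generated by a circuit from $H^{1-\gamma}$ shared random bits, for any fixed $\gamma>0$.*

- A sequence of length one is an approximate Markov Nash equilibrium. So the approximation scheme of [LMM03] has no analogue in two-player finite-horizon Markov games, unless PPAD has quasi-polynomial algorithms. To our knowledge this special case is also new.
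- If PPAD needs time $\exp(n^{\Omega(1)})$, then so does Markovian no-regret learning at constant accuracy. The previous bound was quasi-polynomial.

**Limits of the lower bound.** Two simple algorithms bound any further improvement.

**Theorem 1.3** (Informal version of Propositions 5.1 and 5.2). *Average regret $1/3+o(1)$ is attainable in polynomial time using three distinct product Markov policies. Average regret $\epsilon$ is attainable in polynomial time using $O(H\log(|\mathcal G|/\epsilon))$ shared random bits.*

**Proof techniques: gap amplification.** The players of a bimatrix game are made to steer a long random walk, so that a tiny advantage in each round adds up to a constant. The walk records past play, which lets even Markov policies punish and collude. We limit punishment by offering side bets on the walk. We limit collusion with a chain of prices that cancels the unknown equilibrium payoffs of the bimatrix game while preserving its incentives.

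### 1.3 Organization

Section 2 gives definitions. Section 3 presents gap amplification, Section 4 the lower bound for learning, and Section 5 the algorithms. Section 6 discusses the results. All proofs are in the appendix.

**Notation.** We write $[n]=\{1,\dots,n\}$ and $y_+=\max\{y,0\}$. The set of distributions on $A$ is $\Delta(A)$, and $-i$ is the opponent of player $i$. We use the signs $s_1=1$ and $s_2=-1$. Logarithms are natural.

## 2 Preliminaries

### 2.1 Markov games and policies

We use the model of [FGK23]. A two-player Markov game $\mathcal G$ has a finite state space, action sets $\mathcal A_1,\mathcal A_2$, a horizon $H$ and an initial distribution. Transitions and rewards depend on the step, the state and the joint action.

Rewards lie in $[0,1/H]$. Passing to the range $[-1/H,1/H]$ of [FGK23] doubles all our accuracies. The size $|\mathcal G|$ is the maximum of $H$, the number of states, the numbers of actions, and the bit length of any one of the game's rational parameters.

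A *Markov policy* maps the current step and state to a mixed action. A *general policy* may also depend on past states and on the player's own past actions and rewards. Under a *product policy* $\sigma=\sigma_1\times\sigma_2$, the players randomize independently. Let $V_i^\sigma$ be player $i$'s expected total reward, and set
$$\mathrm{gap}_i(\sigma)=\max_{\pi_i}V_i^{\pi_i\times\sigma_{-i}}-V_i^\sigma,\qquad \mathrm{gap}=\mathrm{gap}_1+\mathrm{gap}_2 .$$
The maximum is over general policies. It is attained by a Markov policy when $\sigma_{-i}$ is Markov. An *$\epsilon$-Markov Nash equilibrium* is a product Markov policy with both gaps at most $\epsilon$. Neither stationarity nor subgame perfection is required.

### 2.2 Normal-form games

A bimatrix game is a pair $G=(M_1,M_2)$ of rational matrices in $[0,1]^{n\times n}$. A pair of mixed strategies is a *$\delta$-Nash equilibrium* if neither player can gain more than $\delta$ by deviating. We use a single hardness result.

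**Theorem 2.1** ([CDT09]). *Finding a $(1/n)$-Nash equilibrium of an $n\times n$ bimatrix game is PPAD-hard.*

### 2.3 Equilibria and no-regret

The regret of player $i$ under product policies $\sigma^{(1)},\dots,\sigma^{(T)}$ is
$$\mathrm{Reg}_i=\max_{\pi_i}\sum_{t=1}^T\Big(V_i^{\pi_i\times\sigma^{(t)}_{-i}}-V_i^{\sigma^{(t)}}\Big),$$
where the maximum is again over general policies.

**Definition 2.2** ([FGK23]). The $(T,\epsilon)$-SparseMarkovCCE problem asks for $T$ product Markov policies with $\mathrm{Reg}_i\le\epsilon T$ for both players. Equivalently, their uniform mixture must be an $\epsilon$-CCE.

## 3 Gap amplification for two-player games

### 3.1 Terminal games

We first work with games that pay only when they end.

**Definition 3.1.** A *terminal game* $\Gamma$ has a finite set $U$ of nodes, arranged in layers $0,\dots,N-1$, and a finite set of leaves labeled with payoffs. Play starts at a random node of layer $0$. At a node, the joint action determines a distribution over the leaves and the nodes of the next layer.

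A Markov policy for $\Gamma$ assigns a mixed action to each node. Gaps are defined as in Section 2.1.

### 3.2 Main result

**Theorem 3.2** (Gap amplification). *Let $G$ be a bimatrix game and let $1/\delta$ be a positive integer. In time polynomial in the length of $G$ and in $1/\delta$, one can construct a terminal game $\Gamma$ with payoffs in $[0,1]$ and a polynomial-time map $\mathrm{dec}$ from mixed actions of $\Gamma$ to mixed strategies of $G$, with the following property.*

*If a product Markov policy $\sigma$ has $\mathrm{gap}(\sigma)\le 1/1536$, then at some node $u$ the pair $(\mathrm{dec}\,\sigma_1(u),\mathrm{dec}\,\sigma_2(u))$ is a $\delta$-Nash equilibrium of $G$.*

**Proof overview.** The state of $\Gamma$ is a point $(z,c)$ in a box, and the final payoffs are $c+z$ and $c-z$. In each round, a stage game determines a drift $(Z,C)$.

Within one round, a best-responding player maximizes $\alpha_is_iZ+\beta_iC$, where $\alpha_i,\beta_i$ are the slopes of her continuation value. Ideally both slopes equal $1$. But they depend on the opponent's policy, which can use them to impose threats.

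We therefore let each player make a fair bet on the position, for a fee. If her slopes are far from $1$, some bet is profitable. Declining it adds to her gap. Taking it costs fees, which push her value below what she could have guaranteed.

Bets control the slopes well only when the players do not already expect $c$ to rise. We must therefore also prevent them from pushing $c$ upward together. For all ratios $\lambda_i=\beta_i/\alpha_i$ in a wide range, the drift $C$ should be at most a small multiple of the stage gap. We cannot arrange this by subtracting the equilibrium payoffs of $G$, because we do not know them.

Instead, $G$ is played for stakes, and each player sets the price of the other's stake through a chain of $k$ matching-pennies games. For constants $\rho,\theta>0$, the chain creates two scales.

- The common payoff that escapes pricing is at most $k\rho^{2k}$, throughout the wide range of slopes.
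- When the slopes are near $1$, the incentive to play $G$ well is scaled by a factor of order at least $(1+\theta)^{2k}\rho^{2k}$.

With $k=O(\log(2/\delta))$, these scales differ by any desired power of $1/\delta$. We choose the number of rounds so that the first effect stays negligible while the second accumulates.

Matching-pennies gadgets go back to [DGP09, CDT09]. Analyzing incentives through continuation values follows [APS90], and the use of noisy monitoring to obstruct collusion is in the spirit of [SS07].

## 4 Lower bound for Markovian algorithms

### 4.1 Computational model

An *explicit* solution of SparseMarkovCCE lists its $T$ policies. A *$b$-bit succinct* solution is a circuit that maps each seed in $\{0,1\}^b$ to the table of a product Markov policy, so that $T=2^b$. The seed is the only randomness the players share.

### 4.2 Main result

**Theorem 4.1.** *Fix $\gamma\in(0,1)$. Given an $n\times n$ bimatrix game $G$, one can construct in polynomial time a two-player Markov game $\mathcal G$ with $|\mathcal G|=H$ and the following property.*

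*Suppose $\sigma^{(1)},\dots,\sigma^{(T)}$ solves $(T,\epsilon_0)$-SparseMarkovCCE, with $T\le\exp(H^{1-\gamma})$. Then for at least $T/64$ indices $t$, the mixed actions of $\sigma^{(t)}$ at some step and state decode to a $(1/n)$-Nash equilibrium of $G$.*

**Corollary 4.2.** *Consider two-player SparseMarkovCCE at accuracy $\epsilon_0$, where the algorithm may choose $T$.*

1. *Finding an explicit solution is PPAD-hard for every polynomial bound on $T$. In particular, finding an $\epsilon_0$-Markov Nash equilibrium is PPAD-hard.*
2. *An algorithm finding explicit solutions in time $\exp(|\mathcal G|^{o(1)})$ would solve every PPAD problem in time $\exp(n^{o(1)})$ on inputs of length $n$.*
3. *For any fixed $\gamma\in(0,1)$, a polynomial-time algorithm finding succinct solutions with at most $|\mathcal G|^{1-\gamma}$ bits would solve every PPAD problem in randomized polynomial time.*

**Proof overview.** We play $\Gamma$ many times within one episode. As in [FGK23], a deviator predicts the opponent by Bayesian aggregation over the hidden index $t$ [Vov90].

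Our deviator has to plan ahead, so she needs predictions at every node, including nodes that play never visits. We therefore start a few of the repetitions at a uniformly random node. A Markov policy behaves there exactly as it would in ordinary play. It follows that many of the policies played in $\Gamma$ have small gap, and Theorem 3.2 applies to them.

## 5 Limits of the lower bound

The accuracy in Corollary 4.2 cannot be replaced by a constant above $1/3$.

**Proposition 5.1.** *For every $T$, two-player $(T,\frac13+\frac3T)$-SparseMarkovCCE can be solved in time $\mathrm{poly}(|\mathcal G|,T)$, using at most three distinct policies.*

The algorithm starts from the zero-sum game with payoff $V_1-V_2$, an idea of Bosse, Byrka and Markakis [BBM10].

The seed length in Corollary 4.2 has the optimal exponent.

**Proposition 5.2.** *For every $\epsilon\in(0,1/2]$, a succinct solution with accuracy $\epsilon$ and $O(H\log(|\mathcal G|/\epsilon))$ bits can be computed in time $\mathrm{poly}(|\mathcal G|,1/\epsilon)$.*

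This is the standard backward induction for CCE (see, e.g., [LYBJ21]), with its random bits counted.

## 6 Discussion and interpretation

### 6.1 Comparison to lower bounds for stationary equilibria

Constant-accuracy PPAD-hardness is known for stationary equilibria of discounted games [DGZ23, FKPP26]. Those reductions use cycles in the state space to encode a fixed-point problem, and they work with a fixed discount factor.

Our policies are nonstationary and our games are acyclic. Here a long horizon is essential. Backward induction with [LMM03] at accuracy $\epsilon/H$ finds an $\epsilon$-Markov Nash equilibrium in time $\exp(O(H^2\log^2|\mathcal G|/\epsilon^2))$.

### 6.2 On the role of PCPs

A proof of the PCP-for-PPAD conjecture of [BPR16] has been announced [Ope26]. It does not remove the barrier described in Section 1.1, since bimatrix games remain solvable in quasi-polynomial time at constant accuracy. A different reduction might start from it. Ours is independent of it, applies to every bimatrix game, and gives an explicit constant.

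### 6.3 Limitations

We do not determine the exact threshold, which lies between $2^{-12}$ and $1/3$. The polynomial in Theorem 3.2 has a very large degree, which we have not optimized.

Our lower bound concerns Markov policies. It does not cover two-player mixtures of general policies, which can punish a deviation in later repetitions, as in [LS05].

## References

[AKSZ24] I. Anagnostides, A. Kalavasis, T. Sandholm, M. Zampetakis. On the complexity of computing sparse equilibria and lower bounds for no-regret learning in games. ITCS 2024.

[APS90] D. Abreu, D. Pearce, E. Stacchetti. Toward a theory of discounted repeated games with imperfect monitoring. *Econometrica*, 1990.

[BBM10] H. Bosse, J. Byrka, E. Markakis. New algorithms for approximate Nash equilibria in bimatrix games. *Theoretical Computer Science*, 2010.

[BCI+08] C. Borgs, J. Chayes, N. Immorlica, A. Kalai, V. Mirrokni, C. Papadimitriou. The myth of the folk theorem. STOC 2008.

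[BPR16] Y. Babichenko, C. Papadimitriou, A. Rubinstein. Can almost everybody be almost happy? ITCS 2016.

[CDF+26] F. Chen, C. Daskalakis, G. Farina, N. Golowich, C. Platanos. On the computation of sparse equilibria in normal-form games. arXiv:2612.12219.

[CDT09] X. Chen, X. Deng, S.-H. Teng. Settling the complexity of computing two-player Nash equilibria. *Journal of the ACM*, 2009.

[DGP09] C. Daskalakis, P. Goldberg, C. Papadimitriou. The complexity of computing a Nash equilibrium. *SIAM Journal on Computing*, 2009.

[DGZ23] C. Daskalakis, N. Golowich, K. Zhang. The complexity of Markov equilibrium in stochastic games. COLT 2023.

[FGK23] D. Foster, N. Golowich, S. Kakade. Hardness of independent learning and sparse equilibrium computation in Markov games. arXiv:2303.12287.

[FKPP26] G. Farina, A. Kontogiannis, I. Panageas, V. Pollatos. The complexity of computing coarse correlated equilibria in Markov games with a single controller. arXiv:2607.10897.

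[JLWY21] C. Jin, Q. Liu, Y. Wang, T. Yu. V-learning: a simple, efficient, decentralized algorithm for multiagent RL. arXiv:2110.14555.

[LMM03] R. Lipton, E. Markakis, A. Mehta. Playing large games using simple strategies. EC 2003.

[LS05] M. Littman, P. Stone. A polynomial-time Nash equilibrium algorithm for repeated games. *Decision Support Systems*, 2005.

[LYBJ21] Q. Liu, T. Yu, Y. Bai, C. Jin. A sharp analysis of model-based reinforcement learning with self-play. ICML 2021.

[Ope26] OpenAI. The PCP-for-PPAD conjecture: a quasilinear reduction. Preprint, github.com/openai/math, 2026.

[PR24] B. Peng, A. Rubinstein. The complexity of approximate (coarse) correlated equilibrium for incomplete information games. arXiv:2406.02357.

[SS07] Y. Sannikov, A. Skrzypacz. Impossibility of collusion under imperfect monitoring with flexible production. *American Economic Review*, 2007.

[Vov90] V. Vovk. Aggregating strategies. COLT 1990.

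[YAB26] A. E. Yorulmaz, U. Aydın, T. Başar. Independent reinforcement learning in discounted Markov games. arXiv:2609.00504.

## Appendix A: The stage game

Fix $G=(M_1,M_2)$ and $\delta$. Set $\rho=1/8$ and $\theta=2^{-12}$. Let $k\ge4$ be the least integer such that
$$(1+\theta)^{2k}\ge 2^{49}k/\delta^3. \tag{1}$$
Then $k=O(\log(2/\delta))$. On $\mathbb R^2$ we use the norm $\|(z,c)\|=\max\{|z|/20,\ |c|/2\}$.

### A.1 Construction

**Guesses.** Let $\Lambda$ be the set of multiples of $\delta/8$ in $[1/8,2]$. Then $|\Lambda|\le16/\delta$, and every point of $[1/8,2]$ is within $\delta/16$ of $\Lambda$. For a *guess* $g=(g_1,g_2)\in\Lambda^2$, define the matrices
$$Z^g=\frac\theta{16}\cdot\frac{g_2M_1-g_1M_2}{g_1+g_2},\qquad C^g=\frac\theta{16}\cdot\frac{M_1+M_2}{g_1+g_2}+\frac\theta2\mathbf 1,$$
where $\mathbf 1$ is the all-ones matrix. They satisfy, entrywise,
$$|Z^g|\le\frac\theta{16},\qquad \frac\theta2\le C^g\le\theta,\qquad s_iZ^g+g_iC^g=\frac\theta{16}M_i+\frac{\theta g_i}2\mathbf 1. \tag{2}$$

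**Strategies.** Player $i$ chooses a point $\xi_i$ of a polytope $\mathcal P$. It consists of:

- stakes $p_{i,1},\dots,p_{i,k-1}\in[0,1]$;
- a vector $x_i\in\mathbb R^n_{\ge0}$ with $\|x_i\|_1\le1$;
- prices $f_{i,1},\dots,f_{i,k}\in[-1,1]$.

Put $p_{i,0}=1$ and $p_{i,k}=\|x_i\|_1$. Write $x_i=p_{i,k}\hat x_i$ with $\hat x_i\in\Delta([n])$, taking $\hat x_i$ uniform if $x_i=0$. The polytope has $(n+1)2^{2k-1}$ vertices.

**Drifts.** Given $g$, define
$$Z=\sum_{i=1}^2s_i\sum_{j=1}^kf_{-i,j}(p_{i,j}-\rho p_{i,j-1})+x_1^\top Z^gx_2,$$
$$C=\theta\sum_{i=1}^2\sum_{j=1}^kf_{-i,j}\,p_{i,j-1}+x_1^\top C^gx_2 .$$
Both are affine in each $\xi_i$ separately. Also $|Z|\le3k$ and $|C|\le3k\theta$.

For $\lambda_1,\lambda_2\in[-512,512]$, consider the game on $\mathcal P\times\mathcal P$ with payoffs $J_i=s_iZ+\lambda_iC$. Let $a_i=\rho-\theta\lambda_i$ and $b_i=\rho+\theta\lambda_i$, both of which lie in $[0,1/4]$. Then
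$$J_i=\sum_jf_{-i,j}(p_{i,j}-a_ip_{i,j-1})-\sum_jf_{i,j}(p_{-i,j}-b_ip_{-i,j-1})+x_1^\top(s_iZ^g+\lambda_iC^g)x_2. \tag{3}$$

Fix a pair $(\xi_1,\xi_2)$. Let $r_i$ be the most that player $i$ can gain in $J_i$ by deviating within $\mathcal P$. We call $r=r_1+r_2$ the *stage gap*.

### A.2 Properties

The first lemma says that a common gain requires a much larger stage gap.

**Lemma A.1.** *If $|\lambda_1|,|\lambda_2|\le512$, then*
$$C\le2\theta r+k\rho^{2k}\qquad\text{and}\qquad |p_{i,k}-b_{-i}^k|\le2r\quad(i=1,2).$$

*Proof.* Let $m_Z=\hat x_1^\top Z^g\hat x_2$, $m_C=\hat x_1^\top C^g\hat x_2$ and $m_i=s_im_Z+\lambda_im_C$. By (2), $|m_Z+\lambda m_C|\le1/4$ whenever $|\lambda|\le512$. In particular $|m_i|\le1/4$.

*Step 1: residuals.* Define the targets
$$\tilde p_{i,j}=b_{-i}p_{i,j-1},\qquad \tilde f_{-i,j}=a_if_{-i,j+1}\ \ (j<k),\qquad \tilde f_{-i,k}=-m_ip_{-i,k}.$$
Each $\tilde p$ lies in $[0,1/4]$, and each $\tilde f$ lies in $[-1/4,1/4]$.

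With $\hat x_i$ and $\xi_{-i}$ fixed, $J_i$ is affine on the box $(p_i,f_i)\in[0,1]^k\times[-1,1]^k$. So the gains from optimizing different coordinates add.

Fix $i,j$ and abbreviate $p=p_{i,j}$ and $f=f_{-i,j}$. By (3), the coefficient of $p$ in $J_i$ is $f-\tilde f$, and the coefficient of $f$ in $J_{-i}$ is $-(p-\tilde p)$. The gains from optimizing these two coordinates sum to
$$\begin{aligned}
&(f-\tilde f)_+-p(f-\tilde f)+|p-\tilde p|+f(p-\tilde p)\\
&\quad=(f-\tilde f)_+-\tilde p(f-\tilde f)+|p-\tilde p|+\tilde f(p-\tilde p)\\
&\quad\ge\tfrac34\big((f-\tilde f)_++|p-\tilde p|\big).
\end{aligned}$$
Summing over $i$ and $j$,
$$\sum_{i,j}\big((f_{-i,j}-\tilde f_{-i,j})_++|p_{i,j}-\tilde p_{i,j}|\big)\le\tfrac43r. \tag{4}$$

*Step 2: distance to the exact solution.* All residuals vanish at
$$p^*_{i,j}=b_{-i}^j,\qquad f^*_{-i,j}=-a_i^{k-j}m_ib_i^k.$$
Let $E=\sum_{i,j}\big((f_{-i,j}-f^*_{-i,j})_++|p_{i,j}-p^*_{i,j}|\big)$. Its terms satisfy
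$$\begin{aligned}
|p_{i,j}-p^*_{i,j}|&\le|p_{i,j}-\tilde p_{i,j}|+\tfrac14|p_{i,j-1}-p^*_{i,j-1}|,\\
(f_{-i,j}-f^*_{-i,j})_+&\le(f_{-i,j}-\tilde f_{-i,j})_++\tfrac14(f_{-i,j+1}-f^*_{-i,j+1})_+\qquad(j<k),\\
(f_{-i,k}-f^*_{-i,k})_+&\le(f_{-i,k}-\tilde f_{-i,k})_++\tfrac14|p_{-i,k}-p^*_{-i,k}|.
\end{aligned}$$
Each term of $E$ appears at most once on the right. By (4), $E\le\frac43r+\frac14E$, so $E\le2r$. This proves the second claim.

Let $C^*$ be the value of $C$ at $(p^*,f^*)$, with the same $\hat x_1,\hat x_2$. For $p\in[0,1]$ and $|f^*|\le1$ we have
$$fp-f^*p^*\le(f-f^*)_++|p-p^*|.$$
The last term of $C$ is $m_Cp_{1,k}p_{2,k}$, which differs from its starred value by at most $\theta\sum_i|p_{i,k}-p^*_{i,k}|$. Hence $C\le C^*+\theta E\le C^*+2\theta r$.

*Step 3: cancellation.* Substituting,
$$C^*=m_C(b_1b_2)^k-\theta\sum_im_ib_i^k\sum_{j=1}^ka_i^{k-j}b_{-i}^{j-1}.$$
Note that $b_{-i}-a_i=\theta(\lambda_1+\lambda_2)$ and $m_1+m_2=(\lambda_1+\lambda_2)m_C$. Therefore
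$$\begin{aligned}
(\lambda_1+\lambda_2)C^*&=(m_1+m_2)(b_1b_2)^k-\sum_im_ib_i^k(b_{-i}^k-a_i^k)\\
&=\sum_im_i(a_ib_i)^k=\phi(\lambda_1)-\phi(-\lambda_2),
\end{aligned}$$
where $\phi(\lambda)=(\rho^2-\theta^2\lambda^2)^k(m_Z+\lambda m_C)$.

On $[-512,512]$ we have $0\le\rho^2-\theta^2\lambda^2\le\rho^2$, so
$$|\phi'|\le k\rho^{2k-2}\cdot1024\theta^2\cdot\tfrac14+\theta\rho^{2k}=(4k+1)\theta\rho^{2k}\le k\rho^{2k}.$$
If $\lambda_1+\lambda_2\ne0$, the mean value theorem gives $|C^*|\le k\rho^{2k}$. The remaining case follows by continuity, because $C^*$ is a polynomial in $(\lambda_1,\lambda_2)$. ∎

**Lemma A.2.** *If $\lambda_i\in[1/8,2]$, player $i$ has a strategy that guarantees $J_i\ge0$. If both $\lambda_1,\lambda_2\in[1/8,2]$, then $\|(Z,C)\|\le2r+k\rho^{2k}$.*

*Proof.* Take $p_{i,j}=a_i^j$ and $f_i=0$. Both sums in (3) vanish, and the last term is nonnegative by (2).

It follows that any pair of strategies has $J_i\ge-r_i$ for both $i$. Adding these inequalities gives $(\lambda_1+\lambda_2)C\ge-r$, so $C\ge-4r$. They also give $|Z|\le r+2C_+$. Combining with Lemma A.1, we get $|C|\le4r+k\rho^{2k}$ and $|Z|\le2r+2k\rho^{2k}$. ∎

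**Lemma A.3.** *Suppose $\lambda_i\in[1/8,2]$ and $|\lambda_i-g_i|\le\delta/16$ for both $i$. If $(\hat x_1,\hat x_2)$ is not a $\delta$-Nash equilibrium of $G$, then*
$$r\ge2^{-19}\delta(1+\theta)^{2k}\rho^{2k}.$$

*Proof.* Let $b_0=(1+\theta)\rho$, so that $b_1,b_2\ge b_0$. If $r>b_0^k/4$, the claim holds. Otherwise Lemma A.1 gives $p_{1,k},p_{2,k}\ge b_0^k/2$.

Some player $i$ gains more than $\delta$ in $M_i$ by changing $\hat x_i$. By (2),
$$s_iZ^g+\lambda_iC^g=\tfrac\theta{16}M_i+\tfrac{\theta g_i}{2}\mathbf 1+(\lambda_i-g_i)C^g,$$
and the entries of the last matrix lie in an interval of length at most $\theta\delta/32$. Making the same change to $\hat x_i$, with all stakes and prices fixed, therefore raises $J_i$ by at least
$$p_{1,k}\,p_{2,k}\cdot\theta\delta/32\ge2^{-19}\delta b_0^{2k}.\qquad∎$$

## Appendix B: Proof of gap amplification (Section 3)

### B.1 Construction

Define the mesh $\omega$, the rate $\eta$, the number of rounds $N$, and a constant $\zeta$ by
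$$\omega=2^{-6k-21},\qquad\eta=2^{-11}\omega,\qquad N=2^{12k+22},\qquad\zeta=2^{-10}.$$
They satisfy
$$N\eta\rho^{2k}=\zeta,\qquad N\omega^2=\zeta^2. \tag{5}$$
For a position $X=(z,c)$, let $w_i(X)=c+s_iz$.

**Definition B.1** (The game $\Gamma$). A *configuration* is a pair $q=(\ell,X)$ with $0\le\ell\le N$, $X\in\omega\mathbb Z^2$ and $\|X\|\le1$. It is *live* if $\ell<N$ and $\|X\|<1$. Play starts at $(0,(0,0))$.

- At a configuration that is not live, the game ends with payoffs $w_i(X)$.
- At a live configuration, a fresh guess $g\in\Lambda^2$ is drawn uniformly. The players then act at the node $(\ell,X,g)$.
- An action of player $i$ is a vertex $\xi_i$ of $\mathcal P$ together with a *bet* $v_i\in\{0,\ \pm(40,0),\ \pm(0,4)\}$.
- For each $i$ with $v_i\ne0$, her bet is *executed* with probability $\eta$. These events are disjoint. The game then ends at the position $X+v_i$. Each player $j$ receives $w_j(X+v_i)$, and player $i$ also pays a fee of $1$.
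- Let $\chi=\eta\cdot|\{i:v_i\ne0\}|$ and $d=\frac\eta{3k}(Z,C)-\eta(v_1+v_2)$. For each $e\in\{\pm(1,0),\pm(0,1)\}$, play moves to the *neighbor* $(\ell+1,X+\omega e)$ with probability
$$\frac{1-\chi}4+\frac{\langle d,e\rangle}{2\omega}.$$

The probabilities sum to one. Since $|\langle d,e\rangle|\le81\eta$, each neighbor has probability at least $9/40$.

The four grid moves contribute $d$ to the expected displacement, and the bets contribute $\eta(v_1+v_2)$. So, given the guess and the actions,
$$\mathbb E[\text{displacement in one round}]=\tfrac\eta{3k}(Z,C). \tag{6}$$

Since $2^k=\mathrm{poly}(1/\delta)$, the construction takes polynomial time. A mixed action has a mean $\xi_i\in\mathcal P$, and $\mathrm{dec}$ returns the corresponding $\hat x_i$. When the players randomize independently, the expectations of $Z$ and $C$ are their values at these means.

All payoffs lie in $[-64,64]$. The final game rescales them by $y\mapsto(y+64)/128$, but we analyze the unscaled game. **For the rest of this appendix, fix a product Markov policy $\sigma$ that decodes to a $\delta$-Nash equilibrium at no node.** Since $1536=12\cdot128$, it suffices to show that $\mathrm{gap}(\sigma)>1/12$.

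### B.2 Values and slopes

Consider a configuration $q=(\ell,X)$ with $X=(z,c)$, before its guess is drawn. Let $V_i(q)$ be player $i$'s value under $\sigma$, and let $B_i(q)$ be her best-response value against $\sigma_{-i}$. At a leaf, both equal her payoff. Define:

- the *remaining gap* $R(q)=\sum_i(B_i(q)-V_i(q))\ge0$;
- the *surpluses* $D_i(q)=B_i(q)-w_i(X)$, with $D=D_1+D_2$;
- the probability $Y(q)$ that play from $q$ under $\sigma$ ends with an executed bet.

Suppose player $i$ never bets and always plays a mixed action whose mean is the strategy of Lemma A.2 for $\lambda_i=1$. By (6), $w_i$ is then a submartingale, and she pays no fee. Hence
$$D_i\ge0. \tag{7}$$

Let $c_{\rm fin}$ be the second coordinate of the final position under $\sigma$. Then $V_1+V_2=2\mathbb E[c_{\rm fin}]-Y$, and $c_{\rm fin}-c\le8$ always. Therefore
$$D+Y=R+2\,\mathbb E[c_{\rm fin}-c]\le R+16. \tag{8}$$

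For live $q$, define the *local gap*
$$L(q)=\sum_i\big(B_i(q)-\mathbb E_\sigma[B_i\text{ after one round}]\big)\ge0.$$
Let $P(q)$ be the probability that a bet is executed in this round, and call $\kappa(q)=L(q)+P(q)$ the *cost* of $q$.

We have $R(q)=L(q)+\mathbb E_\sigma[R\text{ after one round}]$, so $R$ is a nonnegative supermartingale. For play started at $q$ under $\sigma$, and any $y>0$,
$$\mathbb E\Big[\sum_{\text{rounds}}\kappa\Big]=R(q)+Y(q),\qquad\Pr[R\text{ ever exceeds }y]\le R(q)/y. \tag{9}$$

Now fix a live $q$, and let a bar denote the uniform average over its four neighbors. Each neighbor has probability at least $9/40$, so
$$\bar R\le\tfrac{10}9R(q). \tag{10}$$
Define the *slopes*
$$\alpha_i=s_i\frac{B_i(\ell+1,(z+\omega,c))-B_i(\ell+1,(z-\omega,c))}{2\omega},$$
$$\beta_i=\frac{B_i(\ell+1,(z,c+\omega))-B_i(\ell+1,(z,c-\omega))}{2\omega}.$$
They do not depend on the current guess, because the next node does not record it.

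Since $w_i$ is linear, $\bar B_i=w_i(X)+\bar D_i$. Substituting the transition probabilities, the expectation of $B_i$ after one round, given the guess and the actions, is
$$\bar B_i+\frac\eta{3k}(\alpha_is_iZ+\beta_iC)+\eta\,\psi_i(v_i)+(\text{a function of }v_{-i}\text{ alone}). \tag{11}$$
Here $\psi_i(0)=0$, and for $v=(v_z,v_c)\ne0$,
$$\psi_i(v)=(1-\alpha_i)s_iv_z+(1-\beta_i)v_c-\bar D_i-1.$$

Call $q$ *calm* if $\psi_i(v)\le1$ for both players and all bets. Equivalently,
$$40|\alpha_i-1|\le\bar D_i+2\quad\text{and}\quad4|\beta_i-1|\le\bar D_i+2\qquad(i=1,2). \tag{12}$$

**Lemma B.2.** *Let $q$ be live.*

1. *If $q$ is not calm, then $\kappa(q)\ge\eta$.*
2. *If $\alpha_1,\alpha_2>0$, then $L(q)\ge\frac\eta{3k}\min\{\alpha_1,\alpha_2\}\,\mathbb E_g[r]$. Here $r$ is the stage gap of the mean actions at the node $(q,g)$, with $\lambda_i=\beta_i/\alpha_i$.*

*Proof.* By the Bellman equation, player $i$'s term in $L(q)$ is the average over $g$ of her best gain in (11) from changing her action. By the additive form of (11), this gain is a nonnegative gain from $\xi_i$ plus a nonnegative gain from $v_i$. When $\alpha_i>0$, the first equals $\frac\eta{3k}\alpha_ir_i$. This proves part 2.

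For part 1, choose $i$ with $\max_v\psi_i(v)>1$. Suppose she plays $v_i=0$ with probability $y$ at $(q,g)$. Her gain from switching to the best bet is at least $\eta y$. Her bet is executed with probability $\eta(1-y)$. Add these and average over $g$. ∎

### B.3 A small gap forces a small surplus

**Lemma B.3.** *Every configuration satisfies $D+Y\le2R+2\zeta$.*

*Proof.* We first claim that at a live configuration with $R\le18$, the expected displacement of $c$ in one round is at most
$$\frac\kappa{100}+\frac\zeta{2N}. \tag{13}$$

If the configuration is not calm, then by (6) this displacement is at most $\eta\theta$. By Lemma B.2, $\eta\theta\le\theta\kappa$.

Suppose it is calm. By (10), $\bar R\le20$, so (7) and (8) give $\bar D_i\le36$. Then (12) gives $\alpha_i\ge1/20$ and $|\beta_i|\le10.5$, and hence $|\lambda_i|\le210$. By (5), (6) and Lemmas A.1 and B.2, the displacement is at most
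$$\frac\eta{3k}\big(2\theta\,\mathbb E_g[r]+k\rho^{2k}\big)\le40\theta L+\frac\zeta{3N}.$$
Since $40\theta<1/100$, this proves (13).

Now start at any configuration. Sum (13) until the game ends or the remaining gap first exceeds $18$. By (9), the second event has probability at most $R/18$, and after it $c$ rises by at most $8$. Using (9) again for the total cost,
$$\mathbb E[c_{\rm fin}-c]\le\frac{R+Y}{100}+\frac\zeta2+\frac{8R}{18}.$$
Substituting in (8) and using $D\ge0$,
$$\tfrac{49}{50}(D+Y)\le\big(1+\tfrac1{50}+\tfrac89\big)R+\zeta\le1.91R+\zeta,$$
which implies the lemma. ∎

This improves on (8), and so gives tighter control of the slopes.

**Lemma B.4.** *If $q$ is live and $R(q)\le2/5$, then*
$$\|\mathbb E_\sigma[d]\|\le2.2\,\kappa(q)+\frac\zeta N\qquad\text{and}\qquad\kappa(q)\ge\frac1{\zeta N}.$$

*Proof.* Every nonzero bet has norm $2$. Hence
$$\|\mathbb E_\sigma[d]\|\le\tfrac\eta{3k}\,\mathbb E_g\|(Z,C)\|+2P,$$
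where $Z$ and $C$ are evaluated at the mean actions.

Suppose $q$ is not calm, so that $\kappa\ge\eta$. The first term is at most $\eta/20\le\kappa/20$, which gives the first bound. The second holds because $N\eta=2^{6k-10}\ge1/\zeta$.

Suppose $q$ is calm. By (10), $\bar R\le4/9$. Lemma B.3 and (7) give $\bar D_i\le8/9+2\zeta\le1$. By (12),
$$\alpha_i\in[\tfrac{37}{40},\tfrac{43}{40}],\qquad\beta_i\in[\tfrac14,\tfrac74],\qquad\text{so}\quad\lambda_i\in[\tfrac18,2].$$
Lemmas A.2 and B.2 now give
$$\|\mathbb E_\sigma[d]\|\le\tfrac{80}{37}L+\tfrac\zeta{3N}+2P,$$
which implies the first bound.

With probability at least $\delta^2/256$, the guess satisfies $|g_i-\lambda_i|\le\delta/16$ for both $i$. No node decodes to a $\delta$-Nash equilibrium, so Lemma A.3 applies to such a guess. By Lemma B.2, (5) and (1),
$$NL\ge\frac{N\eta}{4k}\cdot\frac{\delta^2}{256}\cdot2^{-19}\delta(1+\theta)^{2k}\rho^{2k}=\frac{2^{-39}\delta^3(1+\theta)^{2k}}k\ge2^{10}.\qquad∎$$

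### B.4 Proof of Theorem 3.2

Let $R_0=\mathrm{gap}(\sigma)$ and $Y_0$ be the values at the initial configuration. Suppose for contradiction that $R_0\le1/12$. By Lemma B.3 and (7), $Y_0\le1/6+2\zeta$. By (9), the expected total cost is at most $1/4+2\zeta$.

Run $\sigma$, and stop when the game ends or $R$ first exceeds $2/5$. Lemma B.4 applies to every round played before stopping. At least one of the following four events must occur.

1. *A bet is executed.* This has probability at most $Y_0\le1/6+2\zeta$.

2. *$R$ exceeds $2/5$.* By (9), this has probability at most $5/24$.

3. *All $N$ rounds are played.* The total cost is then at least $1/\zeta$. By Markov's inequality, this has probability at most $\zeta$.

4. *The walk reaches $\|X\|=1$.* Let $X'$ be the last grid position of the stopped walk, ignoring the jump of an executed bet. The increments of this walk have conditional mean $\mathbb E_\sigma[d]$ and Euclidean length at most $\omega$. So $X'$ is the sum of these means plus a martingale whose second moment is at most $N\omega^2=\zeta^2$. Our norm is at most the Euclidean norm, so Lemma B.4 bounds the probability of this event by
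$$\mathbb E\|X'\|\le2.2\big(\tfrac14+2\zeta\big)+\zeta+\zeta.$$

The four bounds sum to $0.925+9.4\zeta<1$, a contradiction. Hence $\mathrm{gap}(\sigma)>1/12$, as required. ∎

## Appendix C: Proofs of lower bounds for SparseMarkovCCE (Section 4)

### C.1 Proof of Theorem 4.1

Apply Theorem 3.2 with $\delta=1/n$. This gives a terminal game $\Gamma$ with node set $U$, with $N$ layers, and with payoffs in $[0,1]$. Let $\nu=2^{-16}$ and $W=(2N+1)/\nu$.

**The Markov game.** An episode of $\mathcal G$ consists of $K$ blocks of $W$ steps, so $H=KW$. Each block proceeds as follows.

- At step $1$, the state is drawn independently of the past. It is "play" with probability $1-\nu$. For each $u\in U$, it is "probe $u$" with probability $\nu/|U|$.
- After "play", the game $\Gamma$ starts at step $2$. The state "probe $u$" is held until the step assigned to the layer of $u$. It is then replaced by $u$, and $\Gamma$ continues from there.
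- A node $u$ of layer $\ell$ is played at step $2\ell+2$. At step $2\ell+3$, the state records $u$ and both actions taken there. The next state is drawn from the transition kernel of $\Gamma$. Actions matter only at nodes.
- A leaf is held until the block ends. At each of the last $(1-\nu)W$ steps, each player receives her leaf payoff divided by $H$. All other rewards are zero.

A leaf is always reached by step $2N+2$. So a player's total reward is $1-\nu$ times her average leaf payoff over the $K$ blocks.

The numbers of states and actions do not depend on $K$. Choose $K$ polynomially large, so that $|\mathcal G|=H$ and $H^\gamma\ge W|U|^2/\nu^3$. Then
$$\log T\le H^{1-\gamma}\le\nu^3K/|U|^2. \tag{14}$$

In block $j$, the Markov policy $\sigma^{(t)}$ induces a product Markov policy $\sigma^{t,j}$ for $\Gamma$. This policy is the same whether or not the block is a probe.

**The deviation.** Fix a player $i$, and let $t$ be uniform on $[T]$. If block $j$ probes $u$, let $O_j$ consist of $u$ and the opponent's action there. Otherwise let $O_j=\varnothing$. Player $i$ can read $O_j$ from the states. Given $t$, the variables $O_j$ are independent, and their laws do not depend on her policy.

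At the start of block $j$, she computes
$$\hat y_j(u)=\mathbb E\big[\sigma_{-i}^{t,j}(u)\mid O_1,\dots,O_{j-1}\big]\qquad(u\in U).$$
During the block, she plays a Markov best response in $\Gamma$ to $\hat y_j$. This defines a general policy for $\mathcal G$.

**Prediction error.** Let $e_j=\sum_u D_{\rm TV}\big(\sigma^{t,j}_{-i}(u),\hat y_j(u)\big)$. By Pinsker's inequality and Cauchy–Schwarz, the conditional mutual information satisfies
$$I(t;O_j\mid O_{<j})=\frac\nu{|U|}\sum_u\mathbb E\,D_{\rm KL}\big(\sigma_{-i}^{t,j}(u)\,\big\|\,\hat y_j(u)\big)\ge\frac{2\nu}{|U|^2}\,\mathbb E[e_j^2].$$
By the chain rule, the left sides sum to at most $\log T$. Jensen's inequality and (14) then give
$$\frac1K\sum_j\mathbb E[e_j]\le\nu.$$

**Gain from deviating.** Play in $\Gamma$ visits each node at most once. By coupling, replacing the opponent's policy $\sigma^{t,j}_{-i}$ with $\hat y_j$ changes the value of any policy of player $i$ by at most $e_j$.

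Condition on $t$ and $O_{<j}$. The first state of block $j$ is independent of both. If it is "play", the deviation raises her expected leaf payoff by at least $\mathrm{gap}_i(\sigma^{t,j})-2e_j$. If it is a probe, she loses at most $1$. Her expected gain in leaf payoff is therefore at least
$$\mathrm{gap}_i(\sigma^{t,j})-2e_j-2\nu.$$
The factor $1-\nu$ in the rewards costs at most another $\nu$. Since her average regret is at most $\epsilon_0=16\nu$,
$$16\nu\ge\frac1{TK}\sum_{t,j}\mathrm{gap}_i(\sigma^{t,j})-5\nu .$$

Summing over both players, the average of $\mathrm{gap}(\sigma^{t,j})$ is at most $42\nu$. By Markov's inequality, the fraction of pairs $(t,j)$ with gap above $1/1536$ is at most $42\nu\cdot1536=63/64$. Theorem 3.2 applies to every remaining pair, and these pairs involve at least $T/64$ indices $t$. ∎

### C.2 Proof of Corollary 4.2

Given the table of a policy, one can decode every entry and test it for the Nash property in polynomial time.

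For parts 1 and 2, take $\gamma=1/2$. In both cases $T\le\exp(H^{1/2})$ on all sufficiently large instances; in part 2 this holds because the output is no longer than the running time. By Theorem 4.1, scanning the output finds a $(1/n)$-Nash equilibrium of $G$. Now apply Theorem 2.1.

For part 3, we have $T\le\exp(H^{1-\gamma})$. Evaluate the circuit on $128$ independent uniform seeds and scan the resulting policies. The search fails with probability at most $(63/64)^{128}<1/3$. ∎

## Appendix D: Proofs of upper bounds (Section 5)

### D.1 Proof of Proposition 5.1

Consider the zero-sum Markov game with payoff $V_1-V_2$. Compute Markov policies $(x,y)$ from which neither player gains more than $1/T$ in that game. Backward induction with linear programming does this in polynomial time, with values rounded to $O(\log(2HT))$ bits.

In the original game, let $g_i=\mathrm{gap}_i(x\times y)$. Let $x'$ be a Markov best response to $y$, and let $y'$ be a Markov best response to $x$.

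Replacing $x$ with $x'$ raises $V_1$ by $g_1$ and raises $V_1-V_2$ by at most $1/T$. Hence $V_2^{x'\times y}\ge g_1-1/T$. Symmetrically, $V_1^{x\times y'}\ge g_2-1/T$. So, up to an additive $1/T$, the pairs $(\mathrm{gap}_1,\mathrm{gap}_2)$ of the policies $x\times y$, $x'\times y$ and $x\times y'$ are bounded by
$$(g_1,g_2),\qquad(0,\,1-g_1),\qquad(1-g_2,\,0).$$

For $\lambda\in(0,1)$, let $m$ be the smallest inner product of these three vectors with $(\lambda,1-\lambda)$. Then
$$\begin{aligned}
1&=\big(\lambda g_1+(1-\lambda)g_2\big)+\lambda(1-g_1)+(1-\lambda)(1-g_2)\\
&\ge m\Big(1+\frac\lambda{1-\lambda}+\frac{1-\lambda}\lambda\Big)\ge3m.
\end{aligned}$$
For $\lambda\in\{0,1\}$, the smallest inner product is $0$. By the minimax theorem, some convex combination of the three vectors is at most $1/3$ in both coordinates. A linear program finds it.

Round its weights to multiples of $1/T$, moving total mass at most $2/T$, and list the three policies with the resulting multiplicities. Then
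$$\mathrm{Reg}_i\le\sum_t\mathrm{gap}_i(\sigma^{(t)})\le\Big(\frac13+\frac3T\Big)T.\qquad∎$$

### D.2 Proof of Proposition 5.2

Let $A=|\mathcal A_1||\mathcal A_2|$, and let $Q$ be the least power of two with $Q\ge2HA/\epsilon$.

Work backward from $V_{i,H+1}=0$. At step $h$ and state $s$, form the bimatrix game whose payoffs are the current reward plus the expectation of $V_{i,h+1}$. These payoffs lie in $[0,1]$. Compute an exact CCE of this game by linear programming, and round its probabilities to multiples of $1/Q$.

Rounding moves total mass at most $A/Q$, so the resulting distribution $\mu_{h,s}$ is an $(\epsilon/H)$-CCE. Let $V_{i,h}(s)$ be player $i$'s payoff under it. All bit lengths remain polynomial.

A seed is a vector $(o_1,\dots,o_H)\in[Q]^H$, which takes $H\log_2Q$ bits. Write each $\mu_{h,s}$ as the uniform distribution on a list of $Q$ joint actions, and play the $o_h$-th entry at $(h,s)$. Each seed thus defines a deterministic, and hence product, Markov policy. The uniform mixture over seeds has values $V_{i,h}$.

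Under any deviation by player $i$, the history up to the state at step $h$ is independent of $o_h,\dots,o_H$. Given that history, the opponent's action therefore follows its marginal under $\mu_{h,s}$. By backward induction, the deviator's continuation value is at most
$$V_{i,h}(s)+(H-h+1)\,\epsilon/H.$$
Taking $h=1$ shows that the mixture is an $\epsilon$-CCE. ∎
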